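# THE LABEL COST OF LONG RANGE IN GRAPH EQUILIBRIUM MODELS: RANDOM VERSUS CHOSEN NODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph equilibrium model with contraction factor $1-1/\kappa$ carries information over about $\kappa$ aggregation steps. We ask how many labels a polynomial-time learner needs to fit such a model with $p$ parameters to mean squared error $\varepsilon$, when labels are bounded, unbiased observations of the true equilibrium state. For randomly placed labels, the worst-case answer is essentially $\kappa p/\varepsilon$, although $\tilde O(p/\varepsilon)$ labels suffice with unlimited computation. The lower bound assumes local pseudorandom generators. It holds for one ReLU channel on regular graphs, where we also prove a nearly matching upper bound. Our main result is that choosing the labeled nodes removes the factor $\kappa$. We give a polynomial-time adaptive learner that requests $\tilde O(p^5/\varepsilon)$ labels, repetitions allowed. This number is independent of the size of the graph and polylogarithmic in $\kappa$. The guarantee covers every graph with mean aggregation, arbitrary features and all bounded monotone 1-Lipschitz activations, provided that the trainable propagation weights are dominated entrywise by one known contraction. Under the same cryptographic assumption, this domination condition cannot simply be dropped.

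## 1 INTRODUCTION

Implicit and unfolded graph neural networks (Gu et al., 2020; Yang et al., 2021) define node representations as the fixed point of a graph aggregation. They are attractive because of their range. If the aggregation contracts by a factor $\gamma<1$, an input keeps its influence for about $\kappa=1/(1-\gamma)$ steps, and $\kappa$ can be made large without adding parameters.

The work on unbiased stochastic proximal solvers (Anonymous; "the USP paper" below) calls these networks **graph equilibrium models** and aims to make long range affordable. It computes the equilibrium from random subgraphs and trains the weights with a one-step gradient. Its guarantees concern the forward pass with given weights. They leave open whether a long-range model can be *trained* efficiently from the few labels usually available on a large graph.

Counting parameters suggests that range should be almost free, since least squares needs only $\tilde O(p/\varepsilon)$ labels. But least squares is nonconvex here, and long range creates a specific obstacle. A fraction of order $1/\kappa$ of the nodes can perform a nonlinear computation and spread the result over the rest of the graph. Random labels miss these nodes, which then behave like a hidden layer.

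A natural remedy is to label the influential nodes. The difficulty is that influence depends on the unknown weights. An error may also accumulate over $\kappa$ steps, each too small to detect. We overcome both difficulties by solving an auxiliary equilibrium whose activation clips the current parameter uncertainty. The nodes at which it clips are the ones worth labeling.

**Our Contributions.** We assume that the labels come from a model in the class and observe its equilibrium state directly. Section 3.1 gives the precise setting.

- **Random labels.** Assuming local pseudorandom generators, polynomial-time learners need more than $\kappa^{1-\alpha}p/\varepsilon$ labels for every fixed $\alpha>0$, in the polynomial parameter ranges of Theorem 2. This holds for the one-channel ReLU model of the USP paper on regular graphs, even with exact labels. On such graphs, $\tilde O(\kappa p/\varepsilon)$ labels suffice (Proposition 1).
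- **Chosen labels.** If the propagation weights have a known contractive envelope, $\tilde O(p^5/\varepsilon)$ adaptive label requests suffice in polynomial time (Theorem 3). No assumption on the feature distribution, the width or the initialization is needed.
- **The envelope matters.** Under the same cryptographic assumption, contraction alone does not suffice. Some models with trainable edge weights need $\Omega(\kappa^2)$ noisy labels even when the labels are chosen adaptively (Proposition 5).

## 2 RELATED WORKS

### 2.1 Training Equilibrium Models

Global convergence is known for linear equilibrium models (Kawaguchi, 2021), over-parameterized models (Ling et al., 2022), and single-index models with suitable initialization (Dandapanthula & Ramdas, 2025). Fung et al. (2022) and Geng et al. (2021) study one-step and other inexact gradients. Chen et al. (2026) treat the statistical side of semi-supervised learning with graph neural networks. Our question is how the label requirement of *efficient* training grows with the range.

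Proposition 1 serves as a baseline and builds on known ideas. Omitting the derivative of the activation comes from generalized linear models (Kakade et al., 2011; Juditsky & Nemirovski, 2019; Xu et al., 2022). Its use inside a feedback loop goes back to output-error identification (Landau, 1976).

### 2.2 Hardness of Learning

Daniely & Vardi (2021) derive hardness of learning neural networks from local pseudorandom generators, and we use the same source of hardness. Decatur et al. (1999) and Servedio (2000) separate computational from statistical sample complexity with specially built concept classes that reveal a secret on rare examples. We show that graph diffusion produces this effect, at a rate that matches the upper bound. Kiani et al. (2024) prove statistical query lower bounds for finite-depth graph networks.

### 2.3 Active Learning on Graphs

Guarantees for active learning on graphs are typically stated in terms of the cut between the classes (Cesa-Bianchi et al., 2010; Dasarathy et al., 2015). Our gain is computational, as it is for queries in automata learning (Angluin, 1987; Kearns & Valiant, 1994).

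We use shallow ellipsoid cuts (Grötschel et al., 1988) and Levin's multiscale sampling strategy (see Goldreich, 2017). Randomly skipping uninformative states appears in reinforcement learning (Weisz et al., 2023). To our knowledge, the clipped equilibrium that defines our skipping rule and the accompanying maximum principle are new.

## 3 TRAINING GRAPH EQUILIBRIUM MODELS FROM FEW LABELS

### 3.1 Preliminaries and Settings

A *unit* is a pair consisting of a node and a channel. There are $n$ units, and the parameter set is $\Theta=[-1,1]^p$ with $p\ge2$. The model is

$$z=\sigma(T_\theta z+b_\theta). \tag{1}$$

The matrix $T_\theta$ and the vector $b_\theta$ are known affine functions of $\theta$. The activation acts on unit $i$ through a known nondecreasing 1-Lipschitz function $\sigma_i:\mathbb R\to[0,1]$. The main example is the clipped ReLU $\min\{1,\max\{0,\cdot\}\}$. An equilibrium of the ordinary ReLU with states at most 1 is also an equilibrium of the clipped one.

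Except in Section 3.4, we assume the following, with $\gamma=1-1/\kappa$.

**Envelope condition.** A matrix $\bar T$ with $\sum_j|\bar T_{ij}|\le\gamma$ for all $i$ is known, and $(T_\theta)_{ij}$ lies between $0$ and $\bar T_{ij}$ for all $i,j$ and $\theta\in\Theta$.

Then (1) is a contraction in $\ell_\infty$ and has a unique solution $z(\theta)$. Let $\Phi(z)$ be the Jacobian of $T_\theta z+b_\theta$ in $\theta$. Let $G\ge1$ bound the Euclidean norms of its rows $\Phi_i(z)$ for $z\in[0,1]^n$. Contraction gives

$$\|z(\theta)-z(\theta')\|_\infty\le\kappa G\|\theta-\theta'\|_2. \tag{2}$$

**Examples.** Let $\mathbf A$ and $\mathbf D$ be the adjacency and degree matrices, and put $\hat{\mathbf A}=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. The USP paper considers

$$\min_{\mathbf Z}\ \tfrac12\|\mathbf Z-\mathbf B\|_F^2+\tfrac12\operatorname{tr}\big((\mathbf{ZW})^\top(\mathbf I-\hat{\mathbf A})\mathbf{ZW}\big)+f(\mathbf Z).$$

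Suppose that $\mathbf B$ is linear in given features $\mathbf X$, that $f$ constrains the entries to $[0,1]$, and that $\mathbf{WW}^\top$ is diagonal, as in the IRLS model. A channel with diagonal entry $\lambda\le\kappa-1$ then solves

$$z=\sigma(w\hat{\mathbf A}z+\mathbf Xu),\qquad w=\lambda/(1+\lambda)\in[0,\gamma], \tag{3}$$

with the clipped ReLU. Both $w$ and $u$ may be trained, with $u$ ranging over a box. The envelope condition holds on regular graphs. It holds on all graphs if $\hat{\mathbf A}$ is replaced by mean aggregation $\mathbf D^{-1}\mathbf A$.

The condition also covers the implicit network $\mathbf Z=\sigma(\mathbf D^{-1}\mathbf{AZW}+\mathbf{XU})$ when each entry of $\mathbf W$ lies between zero and the corresponding entry of a known matrix with absolute column sums at most $\gamma$.

**Labels and error.** There is an unknown $\theta^*\in\Theta$. Write $z^*=z(\theta^*)$ and $T_*=T_{\theta^*}$. A request at unit $i$ returns $Y\in[0,1]$ with mean $z_i^*$. Each request has fresh noise, including repeated requests at one unit. Exact labels are a special case. For a known distribution $\mu$ on the units, put

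$$\|v\|_\mu^2=\sum_i\mu_iv_i^2,\qquad \operatorname{Err}(\theta)=\|z(\theta)-z^*\|_\mu^2.$$

*Random* labels are placed at independent draws from $\mu$. *Chosen* labels are placed adaptively by the learner.

We take $\varepsilon,\delta\in(0,1/2)$. The notation $\tilde O$ hides powers of $\log(p\kappa G/(\varepsilon\delta))$. Polynomial time means polynomial in the input size, $\kappa$, $1/\varepsilon$ and $\log(1/\delta)$. In the upper bounds we count arithmetic operations and evaluations of $\sigma$.

**Cuts.** For an ellipsoid $\mathcal E=\{\theta+Rv:\|v\|_2\le1\}$, put $\|a\|_{\mathcal E}=\|R^\top a\|_2$. For $a\ne0$, let $\operatorname{Cut}(\mathcal E,a)$ be the smallest ellipsoid containing

$$\{\theta'\in\mathcal E:\ \langle a,\theta'-\theta\rangle\ge-\|a\|_{\mathcal E}/(2p)\}.$$

If $\theta\notin\Theta$, a *boundary cut* takes for $a$ the inward normal of a violated face of $\Theta$.

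### 3.2 Training from Random Labels

**Proposition 1.** *In the setting of Section 3.1, each of the following holds with probability at least $1-\delta$.*

*(a) Least squares over $\Theta$ reaches error $\varepsilon$ from $\tilde O(p/\varepsilon)$ random labels.*

*(b) Suppose that $\sigma$ is the clipped ReLU and $\|T_*v\|_\mu\le\gamma\|v\|_\mu$ for all $v$. Then a polynomial-time learner reaches error $\varepsilon$ from $\tilde O(\kappa p/\varepsilon)$ random labels.*

All proofs are in the Appendix. Part (b) applies to (3) on regular graphs with uniform $\mu$. It uses a one-step gradient as a cutting plane. One might expect exact backpropagation to avoid the extra factor $\kappa$. Under the following assumption, no efficient method does.

**Assumption 1** (local generators; see Goldreich, 2000; Daniely & Vardi, 2021). *For every integer $c\ge2$ there are a constant $h$ and maps $\operatorname{Gen}_k:\{0,1\}^k\to\{0,1\}^{k^c}$ with two properties. Each output bit depends on at most $h$ seed bits. Every polynomial-size circuit family distinguishes the output on a uniform seed from a uniform string with advantage $o(1)$.*

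**Theorem 2.** *Under Assumption 1, for all $\alpha\in(0,1)$ and $C\ge1$ there is $\varepsilon_0>0$ with the following property. Take any polynomial-time learner, any sufficiently large integer $\kappa$, any integer $p\in[\kappa^\alpha,\kappa^C]$ and any $\varepsilon\in[\kappa^{-C},\varepsilon_0]$. There is a model*

$$z=\sigma(\gamma\hat{\mathbf A}z+\mathbf X\theta^*)$$

*on a regular graph with $\operatorname{poly}(\kappa)$ nodes and $G=O(1)$ such that, given at most $\kappa^{1-\alpha}p/\varepsilon$ exact labels at uniformly random nodes, the learner has mean squared error above $\varepsilon$ with probability greater than $1/2$. The activation may be the ReLU or the clipped ReLU, and the learner may output any vector of predictions.*

The graph is a union of $\kappa$-cliques. In each relevant clique, a constant number of nodes compute one pseudorandom bit, and diffusion copies a multiple of that bit to the other nodes. These instances satisfy the envelope condition and the hypotheses of Proposition 1(b). The two bounds therefore agree up to $\kappa^\alpha$ and logarithms.

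### 3.3 Training from Chosen Labels

Suppose that $\theta^*$ lies in an ellipsoid $\mathcal E$ with center $\theta\in\Theta$. We want to certify that $\theta$ is accurate or else find a cut.

**The discrepancy.** Put $r_0=\sqrt\varepsilon/8$. Compute $z\in[0,1]^n$ with

$$\|z-\sigma(T_\theta z+b_\theta)\|_\infty\le r_0/\kappa. \tag{4}$$

To keep track of signs, we use *states* $x=(i,s)$ with $s\in\{-1,1\}$, and define

$$U_{(i,s)}=\big(s(z_i^*-z_i)-r_0\big)_+,\qquad \phi_{(i,s)}=s\,\Phi_i(z).$$

The discrepancy $U_x\in[0,1]$ can be estimated from labels at unit $i$. Let $P$ move from $(i,s)$ to $(j,s\operatorname{sgn}\bar T_{ij})$ with probability $|\bar T_{ij}|$. The walk dies with the remaining probability, which is at least $1/\kappa$.

**Checkpoints.** For a scale $r>0$, consider the auxiliary equilibrium

$$\tilde Q_x=\phi_x+\sum_yP_{xy}\operatorname{clip}(\tilde Q_y),\qquad \operatorname{clip}(a)=a\min\Big\{1,\frac{r}{2\|a\|_{\mathcal E}}\Big\}. \tag{5}$$

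It has $p$ channels and needs no new labels. Solve it until the residual at every state has $\mathcal E$-norm at most $r/(4\kappa)$. Put $c_x=\min\{1,r/(2\|\tilde Q_x\|_{\mathcal E})\}$ and $\mathsf C=\operatorname{diag}(c)$. Define $Q$ and $K$ by the linear systems

$$Q=\phi+P\mathsf CQ,\qquad K=P(I-\mathsf C)+P\mathsf CK. \tag{6}$$

Call $x$ a *checkpoint* if $c_x<1$. The row $K_x$ is a sub-probability distribution on checkpoints. It is the law of the stopping state of a walk that leaves $x$ and stops at each later state $y$ with probability $1-c_y$.

Appendix C proves the following maximum principle:

$$U_x>0\quad\Longrightarrow\quad \langle Q_x,\theta^*-\theta\rangle\ \ge\ U_x-r-\sum_yK_{xy}(U_y-r)_+. \tag{7}$$

No term in (7) grows with the number of steps that the walk skips. Moreover, $\|Q_x\|_{\mathcal E}\ge r/4$ at every checkpoint. Hence a checkpoint whose discrepancy exceeds $r$ and is nearly maximal among its successors gives a cut. We find one by hill climbing.

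The climb uses a routine $\operatorname{Search}(\nu,t,\eta)$, given in Lemma 7. With $\tilde O(\eta^{-2})$ labels, it either finds a state with $U_x\ge t$ in the support of $\nu$, or returns "none" and certifies $\sum_x\nu_x(U_x-t)_+^2\le\eta^2$. Let $\mu^\pm$ be $\mu$ with an independent uniform sign.

**Algorithm 1** Training by checkpoint selection.

*Start with the ball $\mathcal E$ of radius $\sqrt p$ around the origin.*

1. Let $\theta$ be the center of $\mathcal E$. If $\theta\notin\Theta$, make a boundary cut and repeat this line.
2. Compute $z$ satisfying (4).
3. Set $x\leftarrow\operatorname{Search}(\mu^\pm,4r_0,r_0)$. If the result is "none", **return** $\theta$. Otherwise set $r\leftarrow r_0$.
4. Set $\eta\leftarrow r/(40p)$. Compute $c,Q,K$ from (5) and (6).
5. If $x$ is not a checkpoint, set $x\leftarrow\operatorname{Search}(K_x,2r,\eta)$.
6. Obtain an estimate $\hat U$ of $U_x$ within $\eta$. If $\hat U\ge8r+\eta$, double $r$ and go to line 4.
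7. Run $\operatorname{Search}(K_x,\hat U+2\eta,\eta)$. If it returns a state, replace $x$ by that state and go to line 6.
8. Set $\mathcal E\leftarrow\operatorname{Cut}(\mathcal E,Q_x)$ and go to line 1.

**Theorem 3.** *Consider any model (1) with the envelope condition, labels as in Section 3.1, and any distribution $\mu$. Put $\Lambda=\log(p\kappa G/\varepsilon)$. With probability at least $1-\delta$, Algorithm 1 stops in polynomial time, returns $\theta\in\Theta$ with $\operatorname{Err}(\theta)\le\varepsilon$, and requests*

$$O\Big(\frac{p^5\Lambda}{\varepsilon}\log^4\frac{p\Lambda}{\varepsilon\delta}\Big)$$

*labels. The implied constant is absolute.*

On the instances of Theorem 2 with $p=\lceil\kappa^\alpha\rceil$ and constant error, efficient training needs at least $\kappa$ random labels but only $\tilde O(\kappa^{5\alpha})$ chosen ones. Here $\alpha$ can be arbitrarily small. The factor $1/\varepsilon$ is already needed to estimate one Bernoulli mean. We do not claim that the exponent of $p$ is optimal.

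Symmetric normalization on an irregular graph costs a ratio of degrees.

**Corollary 4.** *For (3) on an undirected graph with average degree $\bar d$ and minimum degree $d_{\min}\ge1$, mean squared error $\varepsilon$ over the nodes is reached in polynomial time, with probability at least $1-\delta$, from $\tilde O(p^5/\varepsilon')$ chosen labels. Here $\varepsilon'=\varepsilon d_{\min}/\bar d$, and the logarithms also involve $\varepsilon'$.*

### 3.4 The Role of the Envelope

The envelope lets one known walk control every candidate model. Requiring only that each candidate be a contraction is not enough.

**Proposition 5.** *Under Assumption 1, for every $\alpha\in(0,1)$ there are $\varepsilon_0,c_0>0$ with the following property. Take any polynomial-time learner and any sufficiently large integer $\kappa$. There is a clipped ReLU model (1) with $p=\lceil\kappa^\alpha\rceil$, $n=\operatorname{poly}(\kappa)$ and $G=1$, in which every $T_\theta$ is nonnegative with row sums $\gamma$, such that the following holds for some $\theta^*$. With at most $c_0\kappa^2$ chosen Bernoulli labels, the learner has mean squared error above $\varepsilon_0$ with probability greater than $1/2$.*

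## 4 CONCLUSIONS

In the settings studied here, and assuming local generators, long range costs an efficient learner an essentially linear factor in random labels. Under the envelope condition, choosing the labels reduces this factor to a polylogarithm, and a second graph equilibrium determines which nodes to choose.

Our upper bounds require a correctly specified model whose state is observed directly, so they do not cover hidden channels behind a prediction head. Algorithm 1 also needs exact labels or fresh noise on repeated requests. The optimal power of $p$ remains open. So does the case of a freely trained channel-mixing matrix, which neither Theorem 3 nor Proposition 5 settles.

## REFERENCES

D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75, 1987.

Anonymous. Unbiased stochastic proximal solver for graph neural networks with equilibrium states. Manuscript.

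R. Bland, D. Goldfarb, and M. Todd. The ellipsoid method: A survey. *Operations Research*, 29, 1981.

N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella. Active learning on trees and graphs. *COLT*, 2010.

J. Chen, C. Donnat, O. Klopp, and J. Schmidt-Hieber. Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115, 2026.

S. Dandapanthula and A. Ramdas. Gradient descent dynamics for deep equilibrium models. arXiv:2511.16976, 2025.

A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.

G. Dasarathy, R. Nowak, and X. Zhu. S2: An efficient graph based active learning algorithm with application to nonparametric classification. *COLT*, 2015.

S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 29, 1999.

S. W. Fung, H. Heaton, Q. Li, D. McKenzie, S. Osher, and W. Yin. JFB: Jacobian-free backpropagation for implicit networks. *AAAI*, 2022.

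Z. Geng, X.-Y. Zhang, S. Bai, Y. Wang, and Z. Lin. On training implicit models. *NeurIPS*, 2021.

O. Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.

O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

F. Gu, H. Chang, W. Zhu, S. Sojoudi, and L. El Ghaoui. Implicit graph neural networks. *NeurIPS*, 2020.

A. Juditsky and A. Nemirovski. Signal recovery by stochastic optimization. *Automation and Remote Control*, 80, 2019.

S. Kakade, A. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.

K. Kawaguchi. On the theory of implicit deep learning: Global convergence with implicit layers. *ICLR*, 2021.

M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41, 1994.

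B. Kiani, T. Le, H. Lawrence, S. Jegelka, and M. Weber. On the hardness of learning under symmetries. arXiv:2401.01869, 2024.

I. Landau. Unbiased recursive identification using model reference adaptive techniques. *IEEE Transactions on Automatic Control*, 21, 1976.

Z. Ling, X. Xie, Q. Wang, Z. Zhang, and Z. Lin. Global convergence of over-parameterized deep equilibrium models. arXiv:2205.13814, 2022.

R. Servedio. Computational sample complexity and attribute-efficient learning. *Journal of Computer and System Sciences*, 60, 2000.

G. Weisz, A. György, and C. Szepesvári. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*, 2023.

C. Xu, X. Cheng, and Y. Xie. An alternative approach to train neural networks using monotone variational inequality. arXiv:2202.08876, 2022.

Y. Yang, T. Liu, Y. Wang, J. Zhou, Q. Gan, Z. Wei, Z. Zhang, Z. Huang, and D. Wipf. Graph neural networks inspired by classical iterative algorithms. *ICML*, 2021.

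## A PROOFS FOR PROPOSITION 1

We first record an identity and two standard lemmas. For any $z$ and $\theta$, put

$$e=z^*-z,\qquad \Delta=\theta^*-\theta,\qquad v=T_\theta z+b_\theta,\qquad v^*=T_*z^*+b_{\theta^*}.$$

Since the model is affine in $\theta$,

$$v^*-v=\Phi(z)\Delta+T_*e. \tag{8}$$

**Lemma 1.** *Let $0<\omega\le1\le\Gamma$. Start from the ball of radius $\sqrt p$. Suppose that each cut is a boundary cut or uses a vector $a$ with*

$$\|a\|_2\le\Gamma,\qquad \langle a,\theta^*-\theta\rangle\ge-\|a\|_{\mathcal E}/(2p)+\omega.$$

*Then every ellipsoid contains $\theta^*$, and there are at most $8p^2\log(2p\Gamma/\omega)$ cuts.*

*Proof.* A cut of relative depth $t\in[-1/p,0]$ has an explicit $O(p^2)$ update, which at most doubles $\|R\|_2$. Its volume ratio is (Bland et al., 1981)

$$\Big(\frac{p^2(1-t^2)}{p^2-1}\Big)^{(p-1)/2}\frac{p(1-t)}{p+1}.$$

The logarithm of this ratio vanishes at $t=-1/p$ and has derivative $-(1+pt)/(1-t^2)$. At our depth $t=-1/(2p)$, it is therefore at most $-1/(8p)$.

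Put $\rho=\omega/(2\sqrt p\,\Gamma)$. The set $\theta^*+\rho(\Theta-\theta^*)$ lies in $\Theta$ and within distance $\omega/\Gamma$ of $\theta^*$, so no cut removes any of it. Its volume is $(2\rho)^p$, while the initial volume is at most $(2\sqrt p)^p$. The bound follows. □

**Lemma 2.** *Let $\xi_\theta$ be functions of one random labeled unit such that $|\xi_\theta|\le2$, $\mathbb E\xi_\theta^2\le4\mathbb E\xi_\theta$, and $|\xi_\theta-\xi_{\theta'}|\le4\|z(\theta)-z(\theta')\|_\infty$. For $\tau\in(0,1)$, a sample of size $O\big((p\log(p\kappa G/\tau)+\log(1/\delta))/\tau\big)$ ensures, with probability at least $1-\delta/2$, that the sample means satisfy*

$$|\bar\xi_\theta-\mathbb E\xi_\theta|\le\tfrac12\mathbb E\xi_\theta+\tau\qquad\text{for all }\theta\in\Theta.$$

*Proof.* For fixed $\theta$ and sample size $N$, Bernstein's inequality bounds the probability of a deviation above $\frac12\mathbb E\xi_\theta+\tau/4$ by $2e^{-N\tau/76}$. Take a union bound over a net of radius $\tau/(16\kappa G)$. By (2), moving to the nearest net point changes $\xi_\theta$ by at most $\tau/4$. □

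*Proof of (a).* Apply Lemma 2 with $\tau=\varepsilon/16$ to

$$\xi_\theta=(z_i(\theta)-Y)^2-(z_i^*-Y)^2.$$

Its mean is $\operatorname{Err}(\theta)$, and $|\xi_\theta|\le2|z_i(\theta)-z_i^*|$. Suppose that $\operatorname{Err}(\theta_0)\le\varepsilon/8$ and that the empirical loss of $\theta$ exceeds that of $\theta_0$ by at most $\varepsilon/8$. Then

$$\operatorname{Err}(\theta)\le3\operatorname{Err}(\theta_0)+4\tau+\varepsilon/4\le\varepsilon. \tag{9}$$

Taking $\theta_0=\theta^*$ proves (a).

*Proof of (b).* Let $z=z(\theta)$ and $V=e-T_*e$. By (8),

$$\Phi(z)\Delta=(v^*-z^*)-(v-z)+V.$$

Since $z_i$ is the projection of $v_i$ onto $[0,1]$, we have $(v_i-z_i)(Y-z_i)\le0$. If $v_i^*\ne z_i^*$, then $z_i^*\in\{0,1\}$, so $Y=z_i^*$ almost surely. Hence $(v_i^*-z_i^*)(Y-z_i)\ge0$ in all cases. Therefore

$$\langle\Phi_i(z),\Delta\rangle(Y-z_i)\ge V_i(Y-z_i)=:\xi_\theta.$$

We have $|\xi_\theta|\le2$ and $\mathbb E\xi_\theta^2\le\|V\|_\mu^2$, while

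$$\mathbb E\xi_\theta=\langle V,e\rangle_\mu=\tfrac12\big(\|V\|_\mu^2+\|e\|_\mu^2-\|T_*e\|_\mu^2\big)\ge\tfrac12\|V\|_\mu^2+\frac{\operatorname{Err}(\theta)}{2\kappa}.$$

Apply Lemma 2 with $\tau=\varepsilon/(64\kappa)$. Let $g(\theta)$ be the sample mean of $(Y-z_i)\Phi_i(z)$. Whenever $\operatorname{Err}(\theta)>\varepsilon/8$, we get $\mathbb E\xi_\theta\ge4\tau$ and thus $\langle g(\theta),\Delta\rangle\ge\tau$.

Each $\Phi_i$ is affine and bounded by $G$ on $[0,1]^n$, so it is $2G$-Lipschitz from $\ell_\infty$. Computing $z$ within $\tau/(12G\sqrt p)$ therefore gives a vector $\hat g$ with $\|\hat g\|_2\le G$ and $\langle\hat g,\Delta\rangle\ge\tau/2$.

Cut with $\hat g$ at centers in $\Theta$, and use boundary cuts at other centers. Stop if $\hat g=0$ or the number of cuts exceeds the bound of Lemma 1 for $\Gamma=G$ and $\omega=\tau/2$. Some visited center in $\Theta$ must then have error at most $\varepsilon/8$. Among the visited centers in $\Theta$, return the one with least computed empirical loss. Each computed loss is accurate within $\varepsilon/16$, so (9) applies. □

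## B PROOFS FOR THEOREM 2

**Lemma 3.** *Let a generator from Assumption 1 have $M$ output bits. A polynomial-size randomized procedure that adaptively reads at most $M/10$ of them guesses at least $3M/4$ of them correctly with probability $o(1)$.*

*Proof.* For a uniform string, the unread bits are independent of the guesses. The number of correct guesses is stochastically at most $M/10+\operatorname{Bin}(M,1/2)$, which reaches $3M/4$ with probability $e^{-\Omega(M)}$. Running the procedure and checking its guesses would otherwise distinguish the generator from uniform. □

**One clique computes one bit.** Write an output bit as $\beta=\pi(s_S)$, where $s$ is the seed, $|S|=h$ and $\pi:\{0,1\}^h\to\{0,1\}$. Put $H=2^h$ and $a=1/(H+1)$, and assume $\kappa\ge2H$. On a $\kappa$-clique, the model reads

$$z_i=\sigma\Big(\frac1\kappa\sum_{j\ne i}z_j+b_i\Big).$$

Give $\kappa-H$ *ordinary* nodes zero input. Index the $H$ *special* nodes by $w\in\{0,1\}^h$, and give them the inputs

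$$b_w=\frac{H(\kappa+1)}{(H+1)\kappa}\,\pi(w)-2\operatorname{dist}(w,s_S).$$

Hamming distance is affine in the seed. So these inputs have the form $\mathbf X\theta$, where $\theta$ contains the seed and one coordinate equal to 1. The features do not depend on the seed, and their norms are bounded in terms of $h$.

We claim that the equilibrium equals $a\beta$ at ordinary nodes, $\beta$ at the node $w=s_S$, and zero at the other special nodes. For this vector, the pre-activations are as follows.

- At an ordinary node: $\big((\kappa-H-1)a\beta+\beta\big)/\kappa=a\beta$.
- At $w=s_S$: $\big((\kappa-H)+H(\kappa+1)\big)a\beta/\kappa=\beta$.
- At any other special node: at most $1+1-2=0$.

The vector is thus a fixed point for both activations, and contraction makes it the only one.

**The instance.** Set

$$k=\lceil\kappa^{\alpha/2}\rceil,\qquad M=k^{\lceil(4C+4)/\alpha\rceil},$$

and let $h$ be the locality of a generator with this stretch. Then set

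$$\varepsilon_0=a^2/800,\qquad B=\lfloor(p-1)/k\rfloor,\qquad m=\lfloor\varepsilon_0/\varepsilon\rfloor.$$

For large $\kappa$, we have $B\ge p/(2k)$ and $m\ge\varepsilon_0/(2\varepsilon)$.

The parameter $\theta^*$ contains $B$ seeds and the constant coordinate. Any remaining coordinates have zero features. For each seed, build a *block* of $M$ cliques, one per output bit. Add $(m-1)BM$ cliques with zero input. The graph is regular and has $n=\kappa mBM=\operatorname{poly}(\kappa)$ nodes.

**Decoding.** Decode a bit by comparing the average prediction on the ordinary nodes of its clique with $a/2$. A wrong bit contributes at least $\kappa a^2/8$ to the total squared error. A prediction with mean squared error at most $\varepsilon$ therefore has at most

$$\frac{8\varepsilon n}{\kappa a^2}\le\frac{BM}{100}$$

wrong bits. So at least 96% of the blocks have at most $M/4$ wrong bits.

**The reduction.** Suppose that, for infinitely many $\kappa$ and some admissible $p$ and $\varepsilon$, the learner succeeds with probability at least $1/2$ for all seeds, using $N\le\kappa^{1-\alpha}p/\varepsilon$ labels.

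Given access to a generator output, assign it to a uniformly random block and draw the other seeds independently. Simulate the labels, reading one output bit whenever an ordinary node of that block is sampled. Abort if one of its special nodes is sampled. The probability of aborting is at most

$$\frac{NH}{\kappa mB}\le\frac{4Hk}{\varepsilon_0\kappa^{\alpha}}=o(1).$$

At most $N\le\kappa^{1+2C}\le M/10$ bits are read. All seeds have the same distribution, so in the true experiment the selected block is independent of the learner's run. Decoding this block gives at least $3M/4$ correct bits with probability at least $0.48-o(1)$. The procedure has size polynomial in $k$, which contradicts Lemma 3. □

## C PROOFS FOR THEOREM 3 AND COROLLARY 4

In Lemmas 4–7, fix an ellipsoid $\mathcal E\ni\theta^*$ with center $\theta\in\Theta$, and a vector $z$ satisfying (4). Write $g_x=\langle\phi_x,\Delta\rangle$ and $q_x=\langle Q_x,\Delta\rangle$.

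**Lemma 4.** *At every state, $U\le(g+PU)_+$.*

*Proof.* Let $x=(i,s)$. Since $\sigma_i$ is nondecreasing and 1-Lipschitz,

$$s\big(\sigma_i(v_i^*)-\sigma_i(v_i)\big)\le\big(s(v_i^*-v_i)\big)_+.$$

With (4) and (8), this gives $se_i\le(g_x+s(T_*e)_i)_++r_0/\kappa$.

Fix $j$ with $\bar T_{ij}\ne0$, and put $s'=s\operatorname{sgn}\bar T_{ij}$. The envelope condition gives

$$s(T_*)_{ij}e_j=|(T_*)_{ij}|\,s'e_j\le|\bar T_{ij}|\,(U_{(j,s')}+r_0).$$

Summing over $j$ yields $s(T_*e)_i\le(PU)_x+\gamma r_0$. Since $\gamma+1/\kappa=1$, we obtain $se_i-r_0\le(g_x+(PU)_x)_+$. □

**Lemma 5.** *Iterating (5) converges geometrically with ratio $\gamma$. The quantities in (6) satisfy $c_x\|Q_x\|_{\mathcal E}\le r$ and $\|Q_x\|_2\le\kappa G$ at every state, and $\|Q_x\|_{\mathcal E}\ge r/4$ at every checkpoint.*

*Proof.* The map $\operatorname{clip}$ is the projection onto a ball in a Hilbert norm, so it is nonexpansive. The right side of (5) is therefore a $\gamma$-contraction in the norm $\max_x\|\cdot\|_{\mathcal E}$.

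For the computed $\tilde Q$, we have $\operatorname{clip}(\tilde Q)=\mathsf C\tilde Q$. Hence $\tilde Q$ solves the first system in (6) with residual at most $r/(4\kappa)$. The matrix $(I-P\mathsf C)^{-1}$ is nonnegative with row sums at most $\kappa$. This gives both $\|Q_x-\tilde Q_x\|_{\mathcal E}\le r/4$ and $\|Q_x\|_2\le\kappa G$.

Finally, $c_x\|\tilde Q_x\|_{\mathcal E}\le r/2$ at every state, and $\|\tilde Q_x\|_{\mathcal E}>r/2$ at checkpoints. The remaining claims follow from the triangle inequality. □

**Lemma 6** (maximum principle)**.** *Put $F=(U-r)_+$. If $U_x>0$, then $U_x\le r+q_x+(KF)_x$.*

*Proof.* Define

$$S_x=r+c_xq_x+c_x(KF)_x+(1-c_x)F_x.$$

Since $\theta^*\in\mathcal E$, Lemma 5 gives $|c_xq_x|\le r$. Thus $S\ge0$. By (6), $q=g+P\mathsf Cq$ and $KF=P\big(\mathsf CKF+(I-\mathsf C)F\big)$. Consequently,

$$g+PS\le r+q+KF. \tag{10}$$

We claim that $U\le S$. Otherwise, let $m=\max_y(U_y-S_y)>0$ be attained at $y$. Then $U_y>0$, because $S_y\ge0$. Lemma 4 and (10) give

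$$U_y\le g_y+(PU)_y\le r+q_y+(KF)_y+\gamma m.$$

We also have $U_y\le r+F_y$. Average these two bounds with weights $c_y$ and $1-c_y$. The result is $U_y\le S_y+\gamma m$, which contradicts $\gamma<1$.

So $U\le S$. At any $x$ with $U_x>0$, Lemma 4 now gives $U_x\le g_x+(PS)_x$, and (10) finishes the proof. □

Fix a confidence parameter $\ell\ge1$. By Hoeffding's inequality, $\lceil\ell/(2\rho^2)\rceil$ labels estimate $U_x$ within $\rho$, except with probability $2e^{-\ell}$.

**Lemma 7** (Search)**.** *Let $\nu$ be a sub-probability distribution on the states, let $t\ge0$, and let $0<\eta<1$. Let $L$ be the number of scales $\rho_j=2^j\eta/2\le1$ with $j\ge0$. There is a procedure using $O(L^2\ell^2/\eta^2)$ labels that, except with probability $O(L\ell\eta^{-2}e^{-\ell})$, does one of the following:*

- *it returns a state $x$ with $\nu_x>0$ and $U_x\ge t$; or*
- *it returns "none", and $\sum_x\nu_x(U_x-t)_+^2\le\eta^2$. In this case also $\sum_x\nu_x(U_x-t)_+\le\eta$.*

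*Proof.* At scale $j$, make $\lceil8L\ell\rho_j^2/\eta^2\rceil$ draws from $\nu$, ignoring draws that fall in the missing mass. Estimate the discrepancy of each drawn state within $\rho_j/2$. Return a state if its estimate is at least $t+\rho_j/2$. Return "none" if this never happens.

Each scale costs $O(L\ell^2/\eta^2)$ labels, and there are $O(L\ell/\eta^2)$ estimates in total. Suppose that all estimates are accurate. Then a returned state has $U_x\ge t$, and any state drawn at scale $j$ with $U_x\ge t+\rho_j$ triggers a return.

If $\nu(U\ge t+\rho_j)>\eta^2/(8L\rho_j^2)$ for some $j$, such a state is drawn except with probability $e^{-\ell}$. If there is no such $j$, then

$$\sum_x\nu_x(U_x-t)_+^2\le\rho_0^2+\sum_j4\rho_j^2\,\nu(U\ge t+\rho_j)\le\frac{\eta^2}4+\frac{\eta^2}2.$$

The last assertion follows from the Cauchy–Schwarz inequality. □

*Proof of Theorem 3.* First suppose that every estimate and search is correct. We show inductively that $\theta^*\in\mathcal E$ and that each cut satisfies the hypothesis of Lemma 1.

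**The output is accurate.** If line 3 returns "none", then

$$\tfrac12\sum_i\mu_i(|e_i|-5r_0)_+^2\le r_0^2.$$

Hence $\|e\|_\mu\le(5+\sqrt2)r_0$. By (4) and contraction, $\|z-z(\theta)\|_\infty\le r_0$. Therefore $\operatorname{Err}(\theta)\le(8r_0)^2=\varepsilon$.

**Each scale starts at a checkpoint with large discrepancy.** Whenever line 4 is entered, $U_x\ge4r$. On the first entry this follows from line 3, and on later entries from the test in line 6. In particular, $r\le1/4$.

If $x$ is not a checkpoint, then $|q_x|\le r$ by Lemma 5, so Lemma 6 gives $(KF)_x\ge2r$. Since $F\le r+(U-2r)_+$,

$$\sum_yK_{xy}(U_y-2r)_+\ge r>\eta.$$

The search in line 5 must therefore return a state. In both cases, line 6 is first reached at a checkpoint with $U_x\ge2r$.

**The climb is short.** The level $t=\hat U+2\eta$ used in line 7 satisfies

$$U_x+\eta\le t\le U_x+3\eta.$$

Each successful search thus moves to a checkpoint whose discrepancy is larger by at least $\eta$. The scale doubles at the latest when $U_x\ge8r+2\eta$. So each scale uses $O(r/\eta)=O(p)$ searches.

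**The climb ends with a valid cut.** Suppose that line 7 returns "none". Since $t\ge r$, we have $F\le t-r+(U-t)_+$. Hence

$$(KF)_x\le t-r+\eta\le U_x-r+4\eta.$$

Lemma 6 gives $q_x\ge-4\eta$. Because $x$ is a checkpoint,

$$\frac{\|Q_x\|_{\mathcal E}}{2p}\ge\frac r{8p}=5\eta.$$

The hypothesis of Lemma 1 therefore holds with $\Gamma=\kappa G$ and $\omega=r_0/(40p)$. This completes the induction and shows that there are $O(p^2\Lambda)$ cuts.

**Labels, probability and time.** Take $\ell=C_1\log(p\Lambda/(\varepsilon\delta))$ for a large absolute constant $C_1$. Every search then has $L=O(\ell)$. Scale $r$ costs

$$O(p\,\ell^4/\eta^2)=O(p^3\ell^4/r^2)$$

labels. Summing over $r=r_0,2r_0,\dots$ and including line 3, one cut costs $O(p^3\ell^4/\varepsilon)$ labels. The total is $O(p^5\Lambda\ell^4/\varepsilon)$.

Up to the first incorrect call, the number of calls is bounded by a fixed polynomial in $p$, $\Lambda$ and $1/\varepsilon$. Each call uses fresh randomness. A union bound makes the total failure probability at most $\delta$ when $C_1$ is large enough.

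Both fixed-point iterations contract with ratio $1-1/\kappa$. Also, $\log\|R\|_2$ grows by at most a constant per cut, so polynomially many iterations reach the required residuals. The systems in (6) have size $2n$. The running time is therefore polynomial. □

*Proof of Corollary 4.* Put $\psi_i=\sqrt{d_i/d_{\min}}\ge1$ and $y_i=z_i/\psi_i$. Then (3) becomes

$$y_i=\tilde\sigma_i\big(w(\mathbf D^{-1}\mathbf Ay)_i+(\mathbf Xu)_i/\psi_i\big),\qquad \tilde\sigma_i(t)=\sigma(\psi_it)/\psi_i.$$

This is a model (1) with envelope $\gamma\mathbf D^{-1}\mathbf A$ and labels $Y/\psi_i\in[0,1]$. Take $\mu_i$ proportional to $d_i$. The uniform mean squared error in $z$ equals $\bar d/d_{\min}$ times the $\mu$-error in $y$. Apply Theorem 3 with $\varepsilon'$. □

## D PROOFS FOR PROPOSITION 5

Take a generator with seed length $p$, locality $h$ and $M=p^{\lceil3/\alpha\rceil}\ge\kappa^3$ output bits. Put $s=(1+\theta)/2\in[0,1]^p$.

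For an output bit $\beta=\pi(s_{i_1},\dots,s_{i_h})$, build a complete binary tree of depth $h$ as follows.

- The row of $T_\theta$ for an internal node at depth $l-1$ has entry $\gamma s_{i_l}$ at its right child and $\gamma(1-s_{i_l})$ at its left child. The input of this node is $1/(2\kappa)$.
- The row for the leaf $w\in\{0,1\}^h$ has entry $\gamma$ at the root. The input of this leaf is $(1/2+\pi(w)/4)/\kappa$.

All row sums equal $\gamma$, and $G=1$ is a valid bound. Every equilibrium value is a discounted average of numbers in $[1/2,3/4]$, so clipping never acts.

For a Boolean seed, each node has exactly one successor, and the root lies on a cycle of length $h+1$. Solving along this cycle gives

$$z_{\rm root}=\tfrac12+a\beta,\qquad a=\frac{\gamma^h}{4(1+\gamma+\dots+\gamma^h)}\ge a_0:=\frac{2^{-h}}{4(h+1)}.$$

The value of a node differs from that of its successor by at most $1/(4\kappa)$, and every node reaches the root within $h+1$ steps. So all values in the tree are within $(h+1)/(4\kappa)$ of $z_{\rm root}$.

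Simulate every request in this tree by a Bernoulli label with mean $1/2+a\beta$. This reads at most one output bit per request. The Kullback–Leibler divergence between a true label and a simulated one is at most $(h+1)^2/(3\kappa^2)$. Put $c_0=1/(4(h+1)^2)$. By the chain rule and Pinsker's inequality, the true and simulated transcripts of at most $c_0\kappa^2$ adaptive requests are within total variation distance $1/4$.

Put $\varepsilon_0=a_0^2/2^{h+5}$, and decode each bit by comparing the prediction at its root with $1/2+a/2$. A wrong bit contributes squared error at least $a_0^2/4$, and $n<2^{h+1}M$. Mean squared error at most $\varepsilon_0$ therefore gives at most $M/4$ wrong bits.

Suppose that the learner succeeded with probability at least $1/2$ for every seed and infinitely many $\kappa$. The simulation would then guess $3M/4$ bits with probability at least $1/4$, after reading at most $c_0\kappa^2\le M/10$ of them. This contradicts Lemma 3. □
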